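\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,paralist}
\usepackage[round]{natbib}

\newcommand{\MEB}{\mathrm{MEB}}
\newcommand{\OVB}{\mathrm{OVB}}
\newcommand{\PPC}{\text{Partial }\mathrm{PC}_{+}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\title{Wrong-signed biases in estimates of air pollution impacts:\\ the limits of low-order partial correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regressions of crop yields or health outcomes on air pollutants often rely on noisy pollutant measurements. Kluger, Lobell and Owen proved that a perfectly measured or null pollutant has nonpositive measurement error bias (MEB) if no pollutant is beneficial, the errors are classical and uncorrelated, and all partial correlations among the $d$ pollutants are positive. Their empirical validation, however, could use only two pollutants at a time. We keep the first two assumptions and require the third only within sets of at most $k$ pollutants, where $3\le k\le d$. We find a sharp threshold. If $d\le 4k-8$, a positive MEB is at most $(d-k)/(k-2)$ times the magnitude of the omitted variable bias (OVB) from dropping all other pollutants. This constant is always below $3$ and cannot be improved. If $d\ge 4k-7$, the ratio of MEB to OVB can be any real number, even with a single error-prone pollutant. In the same setting, the MEB is guaranteed to be no larger in magnitude than the OVB exactly when $d\le 2k-2$. For six pollutants, the signs found by an ideal two-pollutant validation leave the ratio unbounded, while those found by an ideal three-pollutant validation bound its magnitude by one.
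\end{abstract}

\section{Introduction}\label{sec:intro}

Estimates of the damage done by individual air pollutants inform decisions about which emissions to restrict. Many of these estimates come from linear regressions, and few monitoring sites record every pollutant that belongs in such a regression. An investigator can drop the unmonitored pollutants and accept an omitted variable bias (OVB), or replace them with proxies and accept a measurement error bias (MEB). To interpret the result, the investigator needs to know the direction of these biases and which of them is larger.

\citet{KLO}, henceforth KLO, gave a guarantee on the direction. Suppose that no pollutant benefits the outcome, that the measurement errors are classical and uncorrelated, and that each pair of pollutants has a positive partial correlation given all other covariates. Then a pollutant that is perfectly measured, or that has no effect, has nonpositive MEB. The last assumption is demanding: it held in four of their one million simulations. KLO therefore also examined the bias in data on six pollutants. Only 193 county-year pairs had monitor readings for all six, so they validated the sign of the bias in regressions containing two pollutants each.

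Their theorem thus concerns all $d$ pollutants together, while their validation concerns small subsets. In this paper we determine how much of the theorem survives when the partial correlations are known to be nonnegative only within sets of at most $k$ pollutants, where $3\le k\le d$. For positively correlated pollutants, we show that this condition holds exactly when the population version of the KLO validation scheme, run with up to $k-1$ pollutants, can never report a positive MEB.

Under KLO's other assumptions, the answer has three parts. First, the sign guarantee is lost as soon as $k<d$. Second, as long as $d\le 4k-8$, the worst positive MEB is exactly $(d-k)/(k-2)$ times $|\OVB|$, in the sense of a supremum. Third, this factor does not diverge gradually. It is still below $3$ at $d=4k-8$, and it is infinite at $d=4k-7$. Bounding the MEB by any multiple of the OVB therefore requires sign information about sets containing more than a quarter of the pollutants. We also find the exact worst case of $|\MEB|/|\OVB|$ for all $3\le k\le d$.

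Comparisons of the two biases go back to \citet{McCallum} and \citet{Wickens}, who showed that using a classical proxy for one missing regressor is better than omitting it. \citet{Ogburn} and \citet{ZhangLee} prove nonparametric analogues under monotonicity conditions, for a scalar confounder or one with independent components. With several mismeasured regressors the comparison can fail; see \citet{GarberKlepper} and Appendix C of KLO. We know of no earlier worst-case bound on the ratio of the biases under low-order partial correlation conditions.

Mathematically, our condition says that the small principal submatrices of a covariance matrix are inverse $M$-matrices. For Gaussian variables, this means that the small marginals are totally positive of order two \citep{KarlinRinott}. \citet{Brandts} introduced the corresponding hierarchy of simplices with nonobtuse faces. They described the sign pattern of the inverse Gram matrix when all proper faces are nonobtuse, and remarked that far less is known at intermediate orders. The case $k=3$ gives the strict path product matrices of \citet{JS99}. Their symmetric versions occur in metric geometry, where every four-point space is positive definite \citep{Meckes} and a suitably scaled complete bipartite graph $K_{3,2}$ is not \citep{Leinster}. Our examples share that two-group structure. As a by-product of our method, we extend the four-versus-five dichotomy to every $k\ge3$ (Theorem~\ref{thm:matrix}). To our knowledge, this is new for $k\ge4$.

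Section~\ref{sec:setup} fixes notation and gives formulas for the biases. Section~\ref{sec:theory} states the guarantee, the matching examples and their corollaries. Section~\ref{sec:validation} applies them to the validation scheme, and Section~\ref{sec:discussion} discusses limitations. The longer proofs are in the appendices.

\section{Setup, notation and bias formulas}\label{sec:setup}

Let $Y$ be the outcome, $Z$ a vector of error-free controls that are not pollutants, $X\in\real^d$ the true pollutant concentrations and $W=X+E$ their proxies. We count a perfectly measured pollutant among the $d$ and give it zero error. Let $\beta\in\real^d$ be the coefficient of $X$ in the population regression of $Y$ on $(Z,X)$. All regressions have an intercept. Throughout, we assume that $\cov(Z,X)$, the joint covariance matrix, is positive definite and that first and second sample moments converge in probability to their population values. Bias always means asymptotic bias.

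We use two assumptions from KLO, under their names.
\begin{enumerate}[(I)]
\item \textit{No Benefit Assumption:} $\beta_j\le0$ for every $j$.
\item \textit{Classical, Uncorrelated Measurement Error (CUME) Assumption:} $E$ is independent of $(Z,X,Y)$ and has covariance matrix $\Sigma_E=\diag(a_1,\dots,a_d)$ with every $a_j\ge0$.
\end{enumerate}

Let $S$ be the covariance matrix of the residual from regressing $X$ on $Z$. It is positive definite. Put
\[
\Gamma\equiv S+\Sigma_E\quad\text{and}\quad\Omega\equiv\Gamma^{-1}.
\]
Pollutant 1 is the pollutant of interest. As in Corollaries 1 and 2 of KLO, we suppose that it is perfectly measured or null, so that $a_1\beta_1=0$. We write $\MEB$ for the bias of its coefficient when $Y$ is regressed on $(Z,W)$, and $\OVB$ for the bias when $Y$ is regressed on $(Z,W^{(1)})$.

Under the CUME Assumption, the pollutant coefficients in these two regressions converge to $\Gamma^{-1}S\beta=\beta-\Omega\Sigma_E\beta$ and to $[S\beta]_1/\Gamma_{11}$. Because $a_1\beta_1=0$, it follows that
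\begin{equation}\label{eq:biases}
\OVB=\sum_{j=2}^d\frac{\Gamma_{1j}}{\Gamma_{11}}\,\beta_j
\quad\text{and}\quad
\MEB=\sum_{j=2}^d\theta_j\,b_j\,\beta_j,
\end{equation}
where $b_j\equiv-\Omega_{1j}/\Omega_{jj}$ and $\theta_j\equiv a_j\Omega_{jj}$. Blockwise inversion with $V=\{1,\dots,d\}\setminus\{j\}$ gives
\begin{equation}\label{eq:btheta}
b_j=\big[\Gamma_{VV}^{-1}\Gamma_{Vj}\big]_1
\quad\text{and}\quad
\theta_j=\frac{a_j}{a_j+\sigma_j^2},
\quad\text{where }\ \sigma_j^2\equiv S_{jj}-S_{jV}\Gamma_{VV}^{-1}S_{Vj}>0.
\end{equation}
Neither $b_j$ nor $\sigma_j^2$ depends on $a_j$. Hence $\theta_j$ runs through $[0,1)$ as $a_j$ runs through $[0,\infty)$.

\section{Theoretical investigation of the worst-case bias}\label{sec:theory}

We replace KLO's assumption on partial correlations with the following one.
\begin{enumerate}[(I)]
\setcounter{enumi}{2}
\item \textit{$k$-wise $\PPC$ Assumption:} All entries of $S$ are positive. In every set of at most $k$ pollutants, each pair has a nonnegative partial correlation given $Z$ and the other pollutants in that set.
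\end{enumerate}
The second sentence says that $S_{AA}^{-1}$ has nonpositive off-diagonal entries whenever $|A|\le k$. For $k=2$, the assumption asks only for positive pairwise correlations after adjusting for $Z$. It becomes stronger as $k$ grows. KLO's Pairwise $\PPC$ Assumption implies the case $k=d$, by standard properties of inverse $M$-matrices \citep{JS11}. For $3\le k\le d$ we define
\[
\lambda\equiv\frac{d-k}{k-2}.
\]

\subsection{A theoretical guarantee when $d\le4k-8$}

\begin{theorem}\label{thm:upper}
Let $3\le k\le d\le4k-8$. Suppose that the No Benefit, CUME and $k$-wise $\PPC$ Assumptions hold and that pollutant 1 is perfectly measured or null. Then $\OVB\le0$, and
\begin{equation}\label{eq:main}
\MEB\le\lambda\,|\OVB|\quad\text{and}\quad|\MEB|\le\max(1,\lambda)\,|\OVB|.
\end{equation}
If in addition $k=3$ or $d\le4k-10$, then $\MEB\ge\OVB$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
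\end{proof}

The theorem places no restriction on the error variances or on how nearly collinear the pollutants are. In its range, $\lambda\le(3k-8)/(k-2)<3$.

The proof studies a cone that contains every possible vector of covariances between one pollutant and the others. We average small regressions over random subsets of the pollutants, and then take a coordinatewise minimum. This turns a vector in the cone with a large coefficient of one sign into another vector in the cone with a large coefficient of the opposite sign. When $d\le4k-8$, doing so twice would enlarge any sufficiently large coefficient, which is impossible for the largest one.

\subsection{Examples showing that the guarantee cannot be improved}

\begin{theorem}\label{thm:lower}
Let $3\le k\le d$. Let $\xi$ be any number in $(-\lambda,1)$ or, if $d\ge4k-7$, any real number. There is a Gaussian model satisfying the No Benefit, CUME and $k$-wise $\PPC$ Assumptions in which
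\[
\OVB<0\quad\text{and}\quad\MEB=\xi\cdot\OVB.
\]
In this model the partial correlations in Assumption (III) are strictly positive, and pollutants $1,\dots,d-1$ are all null and perfectly measured.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:examples}.
\end{proof}

Thus both constants in \eqref{eq:main} are optimal, and neither inequality holds with any finite constant once $d\ge4k-7$. In the next two corollaries we fix $3\le k\le d$. We call a statement \emph{guaranteed} if it is true in every model that satisfies (I)--(III) and has $a_1\beta_1=0$.

\begin{corollary}\label{cor:thresholds}
The inequality $\MEB\le0$ is guaranteed if and only if $k=d$. The inequality $|\MEB|\le|\OVB|$ is guaranteed if and only if $k\ge d/2+1$. An inequality $|\MEB|\le C\,|\OVB|$ with a finite constant $C$ is guaranteed if and only if $k\ge d/4+2$.
\end{corollary}

\begin{proof}
The three conditions on $k$ are equivalent to $\lambda=0$, $\lambda\le1$ and $d\le4k-8$. Each implies the next, because $2k-2\le4k-8$ for $k\ge3$. Theorem~\ref{thm:upper} gives sufficiency and Theorem~\ref{thm:lower} gives necessity.
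\end{proof}

The first statement concerns KLO's phenomena 2 and 3, and the second concerns their phenomenon 5. Although the sign guarantee fails for $k<d$, it can be recovered by averaging the two regressions. Let $\hat\beta_1^{(\mathrm{ME})}$ and $\hat\beta_1^{(\mathrm{OM})}$ be the estimates whose biases are $\MEB$ and $\OVB$.

\begin{corollary}\label{cor:average}
Let $0<\pi\le1$. The estimate $\pi\hat\beta_1^{(\mathrm{ME})}+(1-\pi)\hat\beta_1^{(\mathrm{OM})}$ is guaranteed to have nonpositive bias if and only if
\[
d\le4k-8\quad\text{and}\quad\pi\le\frac{k-2}{d-2}.
\]
\end{corollary}

\begin{proof}
If $d\le4k-8$, Theorem~\ref{thm:upper} bounds the bias above by $(\pi(1+\lambda)-1)|\OVB|$, and $1+\lambda=(d-2)/(k-2)$. In the models of Theorem~\ref{thm:lower} the bias is $(\pi(1-\xi)-1)|\OVB|$. If either condition fails, some permitted $\xi$ makes this positive.
\end{proof}

The largest allowed weight on the proxy regression exceeds $1/4$ at $d=4k-8$. One more pollutant reduces it to zero.

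\subsection{The source of the threshold}

The threshold marks the first dimension in which the sign conditions are compatible with a singular matrix. This fact does not depend on symmetry.

\begin{definition}\label{def:kwise}
A real square matrix is \emph{$k$-wise inverse $M$} if each of its principal submatrices of order at most $k$ has a positive determinant and an inverse with nonpositive off-diagonal entries. Equivalently, each such submatrix is an inverse $M$-matrix.
\end{definition}

\begin{theorem}\label{thm:matrix}
Let $k\ge3$. If $d\le4k-8$, all principal minors of a $d\times d$ matrix that is $k$-wise inverse $M$ are positive. For every $d\ge4k-7$, some symmetric $d\times d$ matrix that is $k$-wise inverse $M$ has a negative determinant.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

\section{Consequences for the validation scheme}\label{sec:validation}

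The KLO scheme takes a set $A$ of jointly monitored pollutants and a main pollutant $i\in A$. It fits $Y$ on $Z$ and the true concentrations in $A$, and then refits with proxies for the members of $A$ other than $i$. We call the limiting change in the coefficient of pollutant $i$ the \emph{validation MEB}. Pollutants outside $A$ appear in neither fit, but they may affect $Y$. KLO use $|A|=2$.

\begin{proposition}\label{prop:validation}
Let $3\le k\le d$ and suppose that $S$ has positive entries. The $k$-wise $\PPC$ Assumption holds if and only if the validation MEB is nonpositive for every $A$ with $2\le|A|\le k-1$, every $i\in A$, every $\beta$ satisfying the No Benefit Assumption and all errors satisfying the CUME Assumption.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

This describes an ideal validation. It has no sampling error, and it finds the expected sign for every choice of effects and error variances. Table~\ref{tab:six} shows what such a validation implies for a regression with six pollutants, the number that KLO study.

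\begin{table}[t]
\centering
\caption{Worst-case biases for $d=6$ under Assumptions (I)--(III), for a perfectly measured or null pollutant. Each entry is an exact supremum, by Theorems~\ref{thm:upper} and~\ref{thm:lower}.}
\label{tab:six}
\smallskip
\begin{tabular}{cccc}
\toprule
Pollutants per validation & $k$ & $\MEB/|\OVB|$ & $|\MEB|/|\OVB|$\\
\midrule
2 & 3 & $\infty$ & $\infty$\\
up to 3 & 4 & $1$ & $1$\\
up to 4 & 5 & $1/3$ & $1$\\
up to 5 & 6 & $0$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

A two-pollutant validation can mislead even when the correlations are moderate. Take six pollutants with unit variances, split into the groups $\{1,2,6\}$ and $\{3,4,5\}$. Let the correlation be $0.3$ within groups and $0.5$ between groups. The eigenvalues of $S$ are $3.1$, $0.1$ and $0.7$ (four times). Since $0.3>0.5^2$, every correlation exceeds the product of any two others, so the $3$-wise $\PPC$ Assumption holds. By Proposition~\ref{prop:validation}, every two-pollutant validation MEB is nonpositive.

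Now let $\beta_6=-1$ and $a_6=1$, with all other coefficients and error variances zero. Regressing pollutant 6 on the other five gives the coefficient $-27/58$ to pollutants 1 and 2, the coefficient $35/58$ to pollutants 3, 4 and 5, and the residual variance $217/580$. By \eqref{eq:biases} and \eqref{eq:btheta},
\[
\OVB=-0.3\quad\text{and}\quad\MEB=\frac{270}{797}\approx0.339.
\]
A null, perfectly measured pollutant appears beneficial, and the bias is larger than the one caused by omitting the other five.

\section{Discussion}\label{sec:discussion}

Our results have several limitations. First, they are worst-case statements. They do not contradict KLO's finding that negative MEB is more common than positive MEB in their simulations and data. Our examples with very large ratios have nearly collinear pollutants, and our examples approaching the constant $\lambda$ have weakly correlated ones.

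Second, the results describe what follows from \emph{signs}. An investigator with accurate estimates of all pairwise covariances in the target population could assemble $S$ and inspect its inverse directly. That is harder when each pair of pollutants is observed at a different collection of sites. Third, Theorem~\ref{thm:upper} relies on classical, uncorrelated errors. The examples of Theorem~\ref{thm:lower} remain available in any larger class of error models.

We have left one question open. For $k\ge4$ and $d\in\{4k-9,4k-8\}$, we do not know whether the supplementary inequality $\MEB\ge\OVB$ always holds. The two optimal constants in \eqref{eq:main} and both corollaries do cover those cases.

For monitoring design, the results suggest that a modest increase in co-location can be valuable. With six pollutants and under our assumptions, moving from pairs to triples in an ideal validation changes the worst case of $|\MEB|/|\OVB|$ from infinity to one. No fixed validation size gives a finite bound as the number of pollutants grows.

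\begin{thebibliography}{99}

\bibitem[Brandts and Cihangir(2016)]{Brandts}
Brandts, J. and Cihangir, A. (2016). Geometric aspects of the symmetric inverse M-matrix problem. \textit{Linear Algebra and its Applications}, 506:33--81.

\bibitem[Dellacherie et~al.(2014)]{DMS}
Dellacherie, C., Mart\'inez, S., and San Mart\'in, J. (2014). \textit{Inverse M-Matrices and Ultrametric Matrices}. Lecture Notes in Mathematics 2118. Springer.

\bibitem[Garber and Klepper(1980)]{GarberKlepper}
Garber, S. and Klepper, S. (1980). Extending the classical normal errors-in-variables model. \textit{Econometrica}, 48:1541--1546.

\bibitem[Johnson and Smith(1999)]{JS99}
Johnson, C.~R. and Smith, R.~L. (1999). Path product matrices. \textit{Linear and Multilinear Algebra}, 46:177--191.

\bibitem[Johnson and Smith(2011)]{JS11}
Johnson, C.~R. and Smith, R.~L. (2011). Inverse M-matrices, II. \textit{Linear Algebra and its Applications}, 435:953--983.

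\bibitem[Karlin and Rinott(1983)]{KarlinRinott}
Karlin, S. and Rinott, Y. (1983). M-matrices as covariance matrices of multinormal distributions. \textit{Linear Algebra and its Applications}, 52/53:419--438.

\bibitem[Kluger et~al.(2023)]{KLO}
Kluger, D.~M., Lobell, D.~B., and Owen, A.~B. (2023). Biases in estimates of air pollution impacts: the role of omitted variables and measurement errors. arXiv:2310.08831.

\bibitem[Leinster(2013)]{Leinster}
Leinster, T. (2013). The magnitude of metric spaces. \textit{Documenta Mathematica}, 18:857--905.

\bibitem[McCallum(1972)]{McCallum}
McCallum, B.~T. (1972). Relative asymptotic bias from errors of omission and measurement. \textit{Econometrica}, 40:757--758.

\bibitem[Meckes(2013)]{Meckes}
Meckes, M.~W. (2013). Positive definite metric spaces. \textit{Positivity}, 17:733--757.

\bibitem[Ogburn and VanderWeele(2013)]{Ogburn}
Ogburn, E.~L. and VanderWeele, T.~J. (2013). Bias attenuation results for nondifferentially mismeasured ordinal and coarsened confounders. \textit{Biometrika}, 100:241--248.

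\bibitem[Wickens(1972)]{Wickens}
Wickens, M.~R. (1972). A note on the use of proxy variables. \textit{Econometrica}, 40:759--761.

\bibitem[Zhang and Lee(2024)]{ZhangLee}
Zhang, J. and Lee, J. (2024). A general condition for bias attenuation by a nondifferentially mismeasured confounder. arXiv:2409.12928.

\end{thebibliography}

\appendix

\section{Notation and lemmas for the appendices}\label{app:notation}

We write $m\equiv k-2\ge1$, so the threshold $d\le4k-8$ reads $d\le4m$. Inequalities and minima of vectors are coordinatewise, $\one$ is a vector of ones and $e_j$ is a standard basis vector. The symbol $\Gamma_{AA}^{-1}$ means $(\Gamma_{AA})^{-1}$, and $\Gamma_{\cdot A}$ consists of the columns indexed by $A$.

In this appendix $\Gamma$ is any matrix that is $k$-wise inverse $M$, not necessarily symmetric. Its transpose and its principal submatrices have the same property. For $|A|\le k$, the diagonal entries of $\Gamma_{AA}^{-1}$ are ratios of principal minors and so are positive. The first lemma is a standard closure property \citep{JS11}, which also underlies Theorem 1 of KLO.

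\begin{lemma}\label{lem:noise}
The sum of $\Gamma$ and a nonnegative diagonal matrix is $k$-wise inverse $M$.
\end{lemma}

\begin{proof}
It suffices to add $a\ge0$ to one entry $\Gamma_{ll}$. Let $l\in A$, $|A|\le k$ and $K=\Gamma_{AA}^{-1}$. The determinant of $\Gamma_{AA}$ is multiplied by $1+aK_{ll}>0$. By the Sherman--Morrison formula, an off-diagonal entry $K_{ij}$ becomes
\[
K_{ij}-\frac{aK_{il}K_{lj}}{1+aK_{ll}}.
\]
This is at most $K_{ij}$ if $l\notin\{i,j\}$, and it equals $K_{ij}/(1+aK_{ll})$ otherwise.
\end{proof}

For a vector $g$ and a set $A$ with $1\le|A|\le m+1$, define
\[
c_A(g)\equiv\Gamma_{AA}^{-1}g_A\quad\text{and}\quad H_Ag\equiv\Gamma_{\cdot A}\,c_A(g),
\]
and put $H_\emptyset g\equiv0$. The vector $H_Ag$ agrees with $g$ on $A$. We call $g$ \emph{admissible} if $c_A(g)\ge0$ whenever $1\le|A|\le m+1$. The admissible vectors form a closed convex cone of nonnegative vectors.

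When $\Gamma$ is a covariance matrix and $g$ holds the covariances with one further variable, $c_A(g)$ holds the coefficients from regressing that variable on $A$. In the potential theory of inverse $M$-matrices, $H_A$ corresponds to balayage and admissible vectors correspond to excessive functions; see \citet{DMS}. The next lemma checks that some familiar facts from that theory need only small submatrices.

\begin{lemma}\label{lem:cone}
The following statements hold.
\begin{enumerate}[(a)]
\item If $x\ge0$ and $1\le|A|\le m+1$, then $c_A(\Gamma x)\ge x_A$. In particular, $\Gamma x$ is admissible.
\item If $|T|\le m$, $i\notin T$ and $A=T\cup\{i\}$, then $c_A(g)_i=[\Gamma_{AA}^{-1}]_{ii}\,(g-H_Tg)_i$. Hence $g$ is admissible if and only if $H_Tg\le g$ for all $T$ with $|T|\le m$.
\item For $|T|\le m$, the map $H_T$ preserves coordinatewise order. The minimum of finitely many admissible vectors is admissible.
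\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $l\in A$, then $c_A(\Gamma_{\cdot l})$ is the basis vector for $l$. If $l\notin A$, let $K$ be the inverse of the principal submatrix on $A\cup\{l\}$, which has order at most $k$. Then $\Gamma_{AA}K_{Al}+\Gamma_{Al}K_{ll}=0$, so $c_A(\Gamma_{\cdot l})=-K_{Al}/K_{ll}\ge0$. Now sum over $l$ with weights $x_l$.

(b) The vector $H_Tg$ is a combination of columns indexed by $T$, so $c_A(H_Tg)_i=0$. Thus $c_A(g)_i=c_A(g-H_Tg)_i$. The formula follows because $g-H_Tg$ vanishes on $T$.

(c) Applying (a) to $\Gamma^\tran$ shows that $\Gamma_{\cdot T}\Gamma_{TT}^{-1}$ has nonnegative entries, so $H_T$ preserves order. If $g$ is the minimum of admissible vectors $g^{(j)}$, then $H_Tg\le H_Tg^{(j)}\le g^{(j)}$ for each $j$. Hence $H_Tg\le g$, and (b) applies.
\end{proof}

The next lemma is our main tool. It extrapolates from $g$ past an average of the vectors $H_Ag$, and then corrects the result so that it stays in the cone.

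\begin{lemma}\label{lem:average}
Let $g$ be admissible, let $F$ and $B$ be disjoint index sets, and let $\mu$ be an integer with $0\le\mu<|B|$ and $|F|+\mu\le m$. Let $T$ be a uniformly random subset of $B$ of size $\mu$, and define
\[
\bar g\equiv\e[H_{F\cup T}\,g],\qquad
\tilde g\equiv\min_{j\in B}\e[H_{F\cup T}\,g\mid j\notin T],\qquad
\kappa\equiv\frac{\mu}{|B|-\mu}.
\]
Then $\tilde g$ is admissible and $\tilde g\le\bar g\le g$, with equality on $F$. For every vector $v$ that is nonnegative outside $F\cup B$,
\begin{equation}\label{eq:reflect}
v^\tran\tilde g\ge(1+\kappa)\,v^\tran\bar g-\kappa\,v^\tran g.
\end{equation}
\end{lemma}

\begin{proof}
Write $g^{(j)}=\e[H_{F\cup T}\,g\mid j\notin T]$. Each $H_{F\cup T}\,g$ is a nonnegative combination of columns of $\Gamma$. So each $g^{(j)}$ is admissible by Lemma~\ref{lem:cone}(a), and $\tilde g$ is admissible by Lemma~\ref{lem:cone}(c).

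Every $T$ omits the same number of elements of $B$, so $\bar g$ is the average of the $g^{(j)}$ and $\tilde g\le\bar g$. Also $H_{F\cup T}\,g\le g$, with equality on $F\cup T$. This gives $\bar g\le g$ and the equalities on $F$.

Let $\alpha=\mu/|B|$, the probability that a given $j\in B$ lies in $T$. Conditioning on this event gives
\[
\bar g\le\alpha g+(1-\alpha)g^{(j)},
\]
with equality on $F\cup\{j\}$. Since $\kappa=\alpha/(1-\alpha)$, this says that $g^{(j)}\ge(1+\kappa)\bar g-\kappa g$, with equality on $F\cup\{j\}$. Taking the minimum over $j$ gives $\tilde g\ge(1+\kappa)\bar g-\kappa g$, with equality on all of $F\cup B$. This implies \eqref{eq:reflect}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first bound a single regression coefficient.

\begin{proposition}\label{prop:coefficient}
Let $m+1\le n\le4m-1$ and $\lambda=(n-1-m)/m$. Let $\Gamma$ be a symmetric positive definite $n\times n$ matrix that is $k$-wise inverse $M$, with positive entries and $\Gamma_{11}=1$. Then every admissible $g$ satisfies
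\[
-\lambda\,g_1\le[\Gamma^{-1}g]_1\le\max(1,\lambda)\,g_1.
\]
If $m=1$ or $n\le4m-3$, then $[\Gamma^{-1}g]_1\le g_1$.
\end{proposition}

\begin{proof}
Write $\ell(g)=[\Gamma^{-1}g]_1=w^\tran g$. Then $\ell(\Gamma x)=x_1$, and $w_1>0$ by positive definiteness. In particular, $\ell(H_Ag)$ equals $c_A(g)_1$ if $1\in A$ and equals $0$ otherwise. Partition $\{2,\dots,n\}$ into
\[
P=\{i:w_i<0\}\quad\text{and}\quad Q=\{i\ne1:w_i\ge0\},
\]
of sizes $p$ and $q$.

For admissible $g$, the first coordinate of $H_{\{i\}}g\le g$ gives $0\le g_i\le g_1\Gamma_{ii}/\Gamma_{1i}$. So the admissible vectors with $g_1=1$ form a compact set, and $g_1=0$ forces $g=0$. Let $\rho$ and $-\omega$ be the maximum and minimum of $\ell$ on that compact set. By scaling,
\begin{equation}\label{eq:range}
-\omega g_1\le\ell(g)\le\rho g_1\quad\text{for all admissible }g.
\end{equation}
The first column of $\Gamma$ shows that $\rho\ge1$, and the second shows that $\omega\ge0$.

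\medskip
\noindent\textit{Step 1: bounding $\omega$ in terms of $\rho$.}
Put $s=\max(p-m,0)$. We claim that
\begin{equation}\label{eq:step1}
\omega\le\frac sm\,\rho.
\end{equation}
Choose an admissible $g$ with $g_1=1$ and $\ell(g)=-\omega$. If $p\le m$, then $g-H_Pg$ is nonnegative and vanishes on $P$. Hence $\ell(g)\ge\ell(H_Pg)=0$, and $\omega=0$. If $p>m$, apply Lemma~\ref{lem:average} with $F=\emptyset$, $B=P$, $\mu=m$ and $v=w$. Here $\ell(\bar g)=0$ and $\kappa=m/s$, so
\[
\frac ms\,\omega\le\ell(\tilde g)\le\rho\tilde g_1\le\rho.
\]
This proves \eqref{eq:step1}. Since $s\le n-1-m$, the proposition follows if $\rho=1$.

For the rest of the proof, suppose that $\rho=1+\delta$ with $\delta>0$. Let $g$ now be an admissible vector with $g_1=1$ and $\ell(g)=\rho$.

\medskip
\noindent\textit{Step 2: sampling index 1 at random.}
If $1\in A$ and $|A|\le m$, then
\[
c_A(g)_1\le\sum_{l\in A}\Gamma_{1l}\,c_A(g)_l=g_1=1.
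\]
If $q+1\le m$, we could take $A=Q\cup\{1\}$. Then $g-H_Ag$ would be nonnegative and supported on $P$, giving $\rho\le\ell(H_Ag)\le1$, a contradiction. Therefore $r\equiv q+1-m\ge1$. Let $\gamma\le1$ be the average of $c_{\{1\}\cup T}(g)_1$ over the subsets $T$ of $Q$ of size $m-1$.

Apply Lemma~\ref{lem:average} to $g$ with $F=\emptyset$, $B=Q\cup\{1\}$, $\mu=m$ and $v=-w$. Here $\kappa=m/r$ and $1+\kappa=(q+1)/r$. The random set contains index 1 with probability $m/(q+1)$, so $\ell(\bar g)=m\gamma/(q+1)$. By \eqref{eq:range} and \eqref{eq:reflect},
\[
\omega\ge\omega\tilde g_1\ge-\ell(\tilde g)\ge\frac mr(\rho-\gamma)>0.
\]
Together with \eqref{eq:step1}, this shows that $s=p-m\ge1$ and that
\begin{equation}\label{eq:step2}
L(\rho-\gamma)\le\rho,\quad\text{where }\ L\equiv\frac{m^2}{rs}.
\end{equation}

\medskip
\noindent\textit{Step 3: always including index 1.}
Apply Lemma~\ref{lem:average} to $g$ with $F=\{1\}$, $B=Q$, $\mu=m-1$ and $v=-w$, and call the resulting minimum $g'$. In this application $\bar g=\Gamma x$ for some $x\ge0$ with $x_1=\gamma$. Thus $g'$ is admissible, $g'\le\Gamma x$, both $g'$ and $\Gamma x$ have first coordinate $1$, and
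\begin{equation}\label{eq:gprime}
\ell(g')\le\gamma-\frac{m-1}{r}(\rho-\gamma).
\end{equation}

Let $1\in A$ and $|A|\le m$. The first row of $\Gamma_{AA}^{-1}$ is nonpositive off the diagonal, while $g'-\Gamma x$ is nonpositive with first coordinate zero. With Lemma~\ref{lem:cone}(a), this gives
\begin{equation}\label{eq:charge}
c_A(g')_1\ge c_A(\Gamma x)_1\ge\gamma.
\end{equation}

Next apply Lemma~\ref{lem:average} to $g'$ with $F=\{1\}$, $B=P$, $\mu=m-1$ and $v=w$, and call the resulting minimum $g''$. Here $\kappa=(m-1)/(s+1)$. By \eqref{eq:charge}, every vector $H_{\{1\}\cup T}\,g'$ in this application has $\ell$-value at least $\gamma$. So \eqref{eq:reflect} and \eqref{eq:gprime} give
\[
\ell(g'')\ge(1+\kappa)\gamma-\kappa\,\ell(g')\ge\gamma+L'(\rho-\gamma),
\quad\text{where }\ L'\equiv\frac{(m-1)^2}{r(s+1)}.
\]
Again by \eqref{eq:charge}, every $H_{\{1\}\cup T}\,g'-\gamma\Gamma_{\cdot1}$ is a nonnegative combination of columns of $\Gamma$. The vector $g''-\gamma\Gamma_{\cdot1}$ is a minimum of averages of these, so it is admissible. Its first coordinate is $1-\gamma$ and its $\ell$-value is $\ell(g'')-\gamma$. Hence \eqref{eq:range} gives
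\begin{equation}\label{eq:step3}
L'(\rho-\gamma)\le\rho(1-\gamma).
\end{equation}

\medskip
\noindent\textit{Step 4: combining the inequalities.}
Add $\delta$ times \eqref{eq:step2} to \eqref{eq:step3}. The right side becomes $\rho(\rho-\gamma)$. Dividing by $\rho-\gamma>0$ gives $\delta L+L'\le1+\delta$.

The positive integers $r$ and $s$ satisfy $r+s=n-2m\le2m-1$. This forces $m\ge2$, and it gives
\begin{equation}\label{eq:products}
rs\le m(m-1),\qquad(r+1)s\le m^2,\qquad(r-1)s\le(m-1)^2.
\end{equation}
In particular $L>1$, so
\begin{equation}\label{eq:delta}
0<\delta\le\frac{1-L'}{L-1}=\frac{s}{s+1}\cdot\frac{r(s+1)-(m-1)^2}{m^2-rs}.
\end{equation}
We draw three conclusions.

First, \eqref{eq:delta} requires $r(s+1)>(m-1)^2$. Hence $r+s+1>2m-2$, which means that $n\ge4m-2$. The case $\rho>1$ therefore cannot occur when $m=1$ or $n\le4m-3$.

Second, \eqref{eq:products} gives $r(s+1)-(m-1)^2\le r+m-1=q$ and $m^2-rs\ge s$. Thus $s\delta\le q$, and \eqref{eq:step1} yields
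\[
\omega\le\frac{s+s\delta}{m}\le\frac{p-m+q}{m}=\lambda.
\]

Third, \eqref{eq:products} gives $m^2-rs\ge m$ and
\[
\frac{s}{s+1}\big(r(s+1)-(m-1)^2\big)\le rs-\frac{s^2(r-1)}{s+1}\le rs-(s-1)(r-1)=r+s-1.
\]
Thus $\rho\le1+(r+s-1)/m=\lambda$. This completes the proof.
\end{proof}

\subsection*{Completing the proof of Theorem~\ref{thm:upper}}

By Assumption (III) and Lemma~\ref{lem:noise}, $\Gamma=S+\Sigma_E$ is $k$-wise inverse $M$ and has positive entries. Fix $j\ge2$ and let $V=\{1,\dots,d\}\setminus\{j\}$. Lemma~\ref{lem:cone}(a), applied to the full matrix $\Gamma$, shows that $\Gamma_{Vj}/\Gamma_{11}$ is admissible for the matrix $\Gamma_{VV}/\Gamma_{11}$. That matrix has order $n=d-1$, with $m+1\le n\le4m-1$ and $(n-1-m)/m=\lambda$. Proposition~\ref{prop:coefficient} and \eqref{eq:btheta} give
\[
-\lambda\,\frac{\Gamma_{1j}}{\Gamma_{11}}\le b_j\le\max(1,\lambda)\,\frac{\Gamma_{1j}}{\Gamma_{11}}.
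\]
If $k=3$ or $d\le4k-10$, then $\max(1,\lambda)$ can be replaced by $1$. The same bounds hold for $\theta_jb_j$, because $0\le\theta_j<1$. Multiplying by $\beta_j\le0$ and summing over $j$ as in \eqref{eq:biases}, we obtain $\OVB\le0$ and
\[
\max(1,\lambda)\,\OVB\le\MEB\le-\lambda\,\OVB,
\]
with the same replacement when $k=3$ or $d\le4k-10$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:examples}

\subsection{A family of two-group covariance matrices}\label{app:family}

Fix real numbers $t>u>m$. Give each pollutant $i$ a group $\tau(i)\in\{1,2\}$ and a weight $\eta_i\in(0,1]$. For a set $A$, let $y(A)=(y_1,y_2)$ list the total weights of its members in the two groups. Define
\[
\Delta(y)\equiv t^2-(u-y_1)(u-y_2)
\]
and, when $\Delta(y)\ne0$,
\[
C(y)\equiv\begin{bmatrix}y_1-u&t\\t&y_2-u\end{bmatrix}^{-1}
=\frac1{\Delta(y)}\begin{bmatrix}u-y_2&t\\t&u-y_1\end{bmatrix}.
\]
Let $J$ be the $d\times2$ matrix of group indicators, let $\Lambda=\diag(\eta_1,\dots,\eta_d)$, and set
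\[
S\equiv\Lambda^{-1}+J\,C(0)\,J^\tran.
\]
The entries of $S$ are positive because $\Delta(0)=t^2-u^2>0$.

Let $J_A$ be the rows of $J$ indexed by $A$, let $\Lambda_A=\Lambda_{AA}$, and write $y=y(A)$. We have $C(0)^{-1}+J_A^\tran\Lambda_AJ_A=C(0)^{-1}+\diag(y)$, which has determinant $-\Delta(y)$. The matrix determinant lemma and the Woodbury identity give
\begin{equation}\label{eq:woodbury}
\det S_{AA}=\frac{\Delta(y)}{\Delta(0)}\prod_{i\in A}\eta_i^{-1}
\quad\text{and}\quad
S_{AA}^{-1}=\Lambda_A-\Lambda_AJ_A\,C(y)\,J_A^\tran\Lambda_A,
\end{equation}
where the second formula requires $\Delta(y)\ne0$. We record three consequences.

\medskip
\noindent\textit{Positive definiteness.}
Let $y^*=y(\{1,\dots,d\})$. The function $\Delta$ is affine in each coordinate, so its minimum on $[0,y_1^*]\times[0,y_2^*]$ is attained at a corner. At the three corners on the axes it is at least $t^2-u^2>0$. Hence $S$ is positive definite whenever $\Delta(y^*)>0$.

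\medskip
\noindent\textit{Partial correlations.}
Suppose that $|A|\le m+2$ and $\Delta(y(A))>0$. For distinct $i,j\in A$, the $(i,j)$ entry of $S_{AA}^{-1}$ is $-\eta_i\eta_jC(y)_{\tau(i)\tau(j)}$. If $i$ and $j$ lie in different groups, this is negative because $t>0$. If they lie in the same group, then $A$ has at most $m$ members in the other group. Their total weight is less than $u$, so the entry is again negative. Thus Assumption (III) holds with strict inequalities whenever $S$ is positive definite.

\medskip
\noindent\textit{Regression coefficients.}
From \eqref{eq:woodbury},
\[
S_{AA}^{-1}J_AC(0)=\Lambda_AJ_A\big(I-C(y)\diag(y)\big)C(0)=\Lambda_AJ_AC(y).
\]
So if $1\in A$ and $d\notin A$, then
\begin{equation}\label{eq:familycoef}
[S_{AA}^{-1}S_{Ad}]_1=\eta_1\,C(y(A))_{\tau(1)\tau(d)}.
\end{equation}

\subsection{Choosing the parameters}

We always take $\tau(1)=1$ and $\eta_1=1$, and choose the remaining parameters so that $\Delta(y^*)>0$. Let $X\sim\mathcal N(0,S)$ and $Y=-X^{(d)}+\varepsilon$, where $\varepsilon$ is an independent standard Gaussian variable. Let $Z$ be absent, or Gaussian and independent of everything else. Give pollutant $d$ an independent Gaussian error of variance $a_d$, and measure the others perfectly.

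Assumptions (I)--(III) hold, and $\OVB=-S_{1d}/S_{11}<0$. Let $y=y(\{1,\dots,d-1\})$. Apply \eqref{eq:familycoef} with $A=\{1,\dots,d-1\}$ and with $A=\{1\}$. By \eqref{eq:biases} and \eqref{eq:btheta},
\[
\frac{\MEB}{\OVB}=\theta_dR,\quad\text{where}\quad
R=\frac{\Delta(1,0)}{\Delta(y)}\times
\begin{cases}1-y_2/u&\text{if }\tau(d)=1,\\ 1&\text{if }\tau(d)=2.\end{cases}
\]
We can give $\theta_d$ any value in $[0,1)$ by choosing $a_d$. The value $\xi=0$ is obtained with $a_d=0$. For $\xi\ne0$, it suffices to find parameters for which $R$ has the same sign as $\xi$ and $|R|>|\xi|$.

\medskip
\noindent\textit{The range $-\lambda<\xi<1$.}
Give every pollutant weight $1$. Put pollutants $1$ and $d$ in group 1 and all others in group 2. For fixed $u>m$, we have $\Delta(y^*)>0$ for all large $t$, and
\[
R\to1-\frac{d-2}{u}\quad\text{as }t\to\infty.
\]
As $u$ runs through $(m,\infty)$, this limit runs through $(-\lambda,1)$. Suitable $u$ and $t$ therefore exist.

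\medskip
\noindent\textit{All real $\xi$ when $d\ge4m+1$.}
Put pollutants $1,\dots,2m$ in group 1 and pollutants $2m+1,\dots,4m$ in group 2, all with weight $1$. Give the remaining pollutants, which include pollutant $d$, weight $\epsilon^2$ and a common group. Set $u=m+\epsilon$ and $t=m+2\epsilon$. Then
\[
\Delta(2m,2m)=(m+2\epsilon)^2-(m-\epsilon)^2=6m\epsilon+3\epsilon^2.
\]
As $\epsilon\downarrow0$ with $d$ and $m$ fixed, both $\Delta(y^*)$ and $\Delta(y)$ equal $6m\epsilon+O(\epsilon^2)$. So $S$ is positive definite for small $\epsilon$. Moreover, $\Delta(1,0)\to m$ and $1-y_2/u\to-1$. Hence $R\to-\infty$ if $\tau(d)=1$, and $R\to+\infty$ if $\tau(d)=2$. \qed

\section{Proofs of Theorem~\ref{thm:matrix} and Proposition~\ref{prop:validation}}\label{app:rest}

\subsection*{Proof of Theorem~\ref{thm:matrix}}

Let $\Gamma$ be a $d\times d$ matrix that is $k$-wise inverse $M$, and suppose that $w^\tran\Gamma=0$ for some $w\ne0$. We will show that $d>4m$. Let $w$ have $p$ negative entries and $q$ positive entries.

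The entries of $\Gamma$ are nonnegative by Lemma~\ref{lem:cone}(a), and its diagonal is positive. So $f\equiv\Gamma\one$ has positive entries. Let $\mathcal K$ be the compact set of admissible vectors $g\le f$. By Lemma~\ref{lem:cone}(a), $c_A(f)\ge\one$ whenever $1\le|A|\le m+1$, so $f/2$ is an interior point of $\mathcal K$. Since $w^\tran f=0$, both
\[
M_+\equiv\max_{g\in\mathcal K}w^\tran g\quad\text{and}\quad M_-\equiv\max_{g\in\mathcal K}(-w^\tran g)
\]
are positive.

Choose $g\in\mathcal K$ with $w^\tran g=-M_-$, and let $B=\{i:w_i<0\}$. If $p\le m$, then $w^\tran g\ge w^\tran H_Bg=0$, a contradiction. So $p>m$. Apply Lemma~\ref{lem:average} with $F=\emptyset$, $\mu=m$ and $v=w$. Because $w^\tran\bar g=0$,
\[
w^\tran\tilde g\ge\frac{m}{p-m}\,M_-.
\]

By Lemma~\ref{lem:cone}(c), $\tilde g\le\bar g\le\e[H_Tf]$. By Lemma~\ref{lem:cone}(b), $H_Tf\le f$, with strict inequality outside $T$. Each index lies outside $T$ with positive probability, so $\tilde g<f$ in every coordinate. Some multiple of $\tilde g$ by a factor greater than one therefore lies in $\mathcal K$, and
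\[
M_+>\frac{m}{p-m}\,M_-.
\]
The same argument for $-w$ gives $q>m$ and $M_->mM_+/(q-m)$. Multiplying the two inequalities gives $(p-m)(q-m)>m^2$. By the inequality of arithmetic and geometric means, $d\ge p+q>4m$.

Now let $d\le4m$. By Lemma~\ref{lem:noise} and what we have just shown, $\Gamma+aI$ is nonsingular for every $a\ge0$. Its determinant is positive for large $a$, and so by continuity it is positive at $a=0$. The same reasoning applies to every principal submatrix, which proves the first statement.

For $d\ge4m+1$, use the family of Appendix~\ref{app:family} with all weights equal to $1$, groups of sizes $2m$ and $d-2m$, and $u=m+\epsilon$, $t=m+2\epsilon$. If $|A|\le m+2$, then at most one coordinate of $y(A)$ exceeds $m$. Hence $(u-y_1)(u-y_2)\le u^2<t^2$, and $\Delta(y(A))>0$. By \eqref{eq:woodbury} and the paragraph on partial correlations, $S$ is $k$-wise inverse $M$. As $\epsilon\downarrow0$, however, $\Delta(y^*)\to m(4m-d)<0$. So $\det S<0$ for small $\epsilon$. \qed

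\subsection*{Proof of Proposition~\ref{prop:validation}}

The fit that uses the true concentrations in $A$ has limiting coefficients $\beta^A=S_{AA}^{-1}[S\beta]_A$. Let $\Sigma_A$ be the diagonal matrix of error variances on $A$, with the entry for the main pollutant $i$ set to zero. As in Section~\ref{sec:setup}, the validation MEB is
\begin{equation}\label{eq:validation}
-\big[(S_{AA}+\Sigma_A)^{-1}\Sigma_A\beta^A\big]_i.
\end{equation}

Suppose that Assumption (III) holds, that $|A|\le k-1$ and that $\beta\le0$. Lemma~\ref{lem:cone}(a) gives $\beta^A\le0$. Lemma~\ref{lem:noise} shows that $(S_{AA}+\Sigma_A)^{-1}$ has nonpositive off-diagonal entries. Only those entries contribute to \eqref{eq:validation}, which is therefore nonpositive.

Conversely, suppose that all the stated validation MEBs are nonpositive. Fix $A$ with $2\le|A|\le k-1$ and fix $j\in A$. Put $T=A\setminus\{j\}$ and $c=S_{TT}^{-1}S_{Tj}$, and let only pollutant $j$ have a positive error variance. As in \eqref{eq:biases} and \eqref{eq:btheta}, the validation MEB for $i\in T$ is then $\theta c_i\beta_j^A$ for some $\theta>0$.

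Taking $\beta=-e_j$ gives $\beta_j^A=-1$, so $c\ge0$. Since $S_{Tj}$ has positive entries, some $c_i$ is positive. Using that $i$ and taking $\beta=-e_l$ with $l\notin A$ gives $[S_{AA}^{-1}S_{Al}]_j\ge0$. This regression coefficient has the same sign as the partial correlation of $j$ and $l$ within the set $A\cup\{l\}$. We have thus verified Assumption (III) for all sets of sizes $3$ to $k$. For sets of size $2$ it follows from the positivity of $S$. \qed

\end{document}
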